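# Tight Exploration Bounds in Monitored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monitored Markov decision process (Mon-MDP), an agent may have to travel or pay to see its rewards, and some rewards may stay hidden forever. The existing sample complexity bound for this setting scales as $\varepsilon^{-3}(1-\gamma)^{-5}$, grows with the episode length, and has no matching lower bound. We make three contributions. First, we show that no algorithm satisfies that bound on all Mon-MDPs, and we replace its observation probability by a coverage parameter $\rho$. Second, we give an algorithm whose leading cost of learning the rewards is $\widetilde O\big(|\mathcal S^e||\mathcal A^e|/(\rho\,\varepsilon^{c}(1-\gamma)^{c})\big)$. Here $c=2$ if the agent is judged by its current stationary policy. If it is judged by its actual future, then $c=5/2$ when we condition on its memory and $c=3$ when we condition only on the observed history. Third, we prove that this term is optimal up to logarithms in all three cases. The upper bounds hold for unknown dynamics and for both solvable and unsolvable Mon-MDPs.

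## 1 Introduction

Reward signals often come from supervisors or instruments that are expensive or only sometimes present. Mon-MDPs (Parisi et al., 2024a) model this with a second Markov process, the monitor, which decides whether each reward is shown. Parisi et al. (2024b) proved asymptotic convergence when every reward can be seen, and Mohammedalamen and Bowling (2026) studied function approximation. To our knowledge, the best finite-time guarantee is that of Monitored MBIE-EB (Kazemipour et al., 2025). The lower bound accompanying it concerns bandits and leaves the dependence on accuracy, horizon and problem size open.

In this paper, we introduce *Monitored Forecast-and-Commit (Mon-FC)* and determine the optimal leading term. When the agent is judged by the policy it currently executes, Mon-FC reduces $\varepsilon^{-3}(1-\gamma)^{-5}$ to $\varepsilon^{-2}(1-\gamma)^{-2}$ in that term. It also removes the episode length and counts environment pairs instead of joint pairs.

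When the agent is judged by its actual future, Mon-MDPs behave differently from MDPs. A small chance of soon paying for an observation already makes the present timestep suboptimal. We prove that deterministic agents therefore need order $\varepsilon^{-3}$ suboptimal timesteps, up to a logarithm. An agent that decides at random, and at the right moment, whether to pay needs only $\varepsilon^{-5/2}$, and no agent does better.

## 2 Preliminaries

The sample complexity of exploration counts the timesteps at which an agent is not near-optimal (Kakade, 2003; Strehl and Littman, 2008). For MDPs and small $\varepsilon$, its optimal order is $|\mathcal S||\mathcal A|/(\varepsilon^2(1-\gamma)^3)$ (Lattimore and Hutter, 2012; Zhang et al., 2021). Costly feedback appears in partial monitoring (Bartók et al., 2014) and active reinforcement learning (Krueger et al., 2020), where performance is usually measured by regret. Sukenik and Merlis (2026) separate randomized from deterministic bandit algorithms for *expected* sample complexity. Our separation holds at a fixed confidence level and comes from the cost of observing.

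### 2.1 Monitored Markov Decision Processes

A Mon-MDP has finite spaces $\mathcal S=\mathcal S^e\times\mathcal S^m$ and $\mathcal A=\mathcal A^e\times\mathcal A^m$, and a discount $\gamma\in[0,1)$. Write
$$\mathcal Z=\mathcal S\times\mathcal A,\qquad \mathcal X=\mathcal S^e\times\mathcal A^e,\qquad h=1/(1-\gamma).$$
Let $z^e\in\mathcal X$ be the environment part of $z\in\mathcal Z$, and let $Z_t=(S_t,A_t)$. The transition law is $p_z=p^e_{z^e}\otimes p^m_z$. We write $p_zf$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f$ under $p_z$. The agent follows one infinite trajectory, so any resets are part of $p$. Unreachable states are ignored.

Each step generates an environment reward and a monitor reward, with means $r^e(z^e)$ and $r^m(z)$. Both lie in $[0,1/2]$; using $[-1,1]$ instead only rescales $\varepsilon$ by four. The monitor reward is always seen. The environment reward is revealed with probability $q(z)$, and $O_t$ indicates this event. As in Kazemipour et al. (2025), a revealed reward has conditional mean $r^e(z^e)$. The agent knows none of $p,q,r^e,r^m$.

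### 2.2 Learning Objective in Mon-MDPs

Let $\mathcal X_{\rm obs}=\{z^e:q(z)>0\}$. The Mon-MDP is *solvable* if all its rewards are observable. The minimax objective of Parisi et al. (2024a) gives each unobservable reward its lowest value:
$$r(z)=r^e(z^e)\mathbf 1\{z^e\in\mathcal X_{\rm obs}\}+r^m(z).$$
All task values, including $V^*$ and $Q^*$, refer to $r$. Timestep $t$ is a *mistake* if its *loss* $V^*(S_t)-V^{\pi_t}(S_t)$ exceeds $\varepsilon$. The agent's "policy at time $t$" has more than one meaning, and we treat three. Each is labeled by the exponent $c$ it turns out to have.

- **Stationary ($c=2$).** The agent names a stationary policy $\pi_t$ and draws $A_t$ from it, as in Zhang et al. (2021).
- **Memory ($c=5/2$).** $V^{\pi_t}(S_t)$ is the expected discounted return of the agent's actual future, given the history and all random bits it has drawn before playing $A_t$.
- **History ($c=3$).** The same expectation is taken given only the observed history up to $S_t$.

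For deterministic agents the last two coincide, and they are the criterion of Kakade (2003).

### 2.3 Coverage

For a policy $\pi$ started at $s$, possibly randomized and history-dependent, the discounted numbers of visits and observations of $x\in\mathcal X$ are
$$d_s^\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1\{Z_t^e=x\},\qquad o_s^\pi(x)=\mathbb E\sum_{t\ge0}\gamma^tO_t\mathbf 1\{Z_t^e=x\}.$$

**Definition 2.1.** A state $s$ is *$\rho$-covered* if there are an optimal policy $\pi^*$ and a policy $\nu$ such that $o_s^\nu(x)\ge\rho\,d_s^{\pi^*}(x)$ for all $x\in\mathcal X_{\rm obs}$.

This adapts single-policy coverage from offline reinforcement learning (Rashidinejad et al., 2021). The agent is not told $\nu$.

Let $\rho_{\min}$ be the smallest non-zero value of $q$. Call a monitor *on-demand* if, for each $x\in\mathcal X_{\rm obs}$ and each monitor state, some monitor action reveals the reward of $x$ with positive probability. Six of the eight monitors of Kazemipour et al. (2025) are on-demand; the exceptions are Button and Level-Up.

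With an on-demand monitor, every state is $\rho_{\min}$-covered. Indeed, $\nu$ can simulate a copy of the monitor, take the environment actions of $\pi^*$, and always choose a revealing monitor action. This leaves the law of the environment trajectory unchanged. For other monitors, if the joint process is communicating and $\gamma>0$, the uniform policy covers every state with some $\rho>0$.

## 3 Monitored Forecast-and-Commit

We first review the existing guarantee, then describe our algorithm and state its bounds.

### 3.1 Monitored MBIE-EB

Monitored MBIE-EB separates *observe* episodes, which search for rewards, from *optimize* episodes, which treat unseen rewards pessimistically. With episodes of length at most $H$, Theorem 3.1 of Kazemipour et al. (2025) and its proof give the mistake bound
$$\widetilde O\left(\frac{|\mathcal Z|Hh^5}{\varepsilon^3}\Big(\frac1{\rho_{\min}}+|\mathcal S|\Big)\right).\tag{1}$$
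The theorem displays the case $1/\rho_{\min}\gtrsim|\mathcal S|$. However, $\rho_{\min}$ says nothing about how hard it is to *reach* a revealing pair.

**Proposition 3.1.** *Let $\varepsilon<1/4$ and $T\in\mathbb N$. Under any of the three criteria, every agent makes at least $T/2$ mistakes with probability at least $0.45$ on some solvable Mon-MDP with $|\mathcal S|=|\mathcal A|=2$ and $\rho_{\min}=1$.*

*Proof.* Take one environment state and two actions, paying $1/2$ and $0$. There are two versions, according to which action pays. The monitor starts OFF, turns ON with probability $1/(10T)$ per step, and reveals rewards exactly when ON.

With probability at least $0.9$ the monitor stays OFF for $T$ steps. On this event the agent behaves identically in both versions. At each of these steps some action has probability at least $1/2$, which gives loss at least $1/4$ in one version. So on each such run, one of the two versions has at least $T/2$ mistakes. ∎

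Thus no algorithm satisfies (1) in general, and a parameter such as coverage is needed.

### 3.2 Mon-FC

Mon-FC keeps the division between observing and optimizing, which goes back to Kearns and Singh (2002), and adds three innovations. Its inputs are $\varepsilon,\delta,\rho$ and a coin bias $\alpha$. For a large absolute constant $C$, set
$$\eta=\frac{\varepsilon}{100h},\qquad L=C\ln\frac{2|\mathcal Z|h}{\rho\varepsilon\delta},\qquad \beta=5Lh\Big(\frac1\eta+|\mathcal S|\Big),$$
$$u=\rho h\eta,\qquad \ell=\lceil h\ln(1/\eta)\rceil,\qquad\lambda=\frac1{5h}.$$
Let $m$ be the least power of two with $m\ge\beta/\eta$.

Let $n(z)$ be the largest power of two exceeding neither $m$ nor the number of visits to $z$, with $n(z)=0$ initially. The estimates $\bar P_z$ and $\bar R^m(z)$ are averages over the first $n(z)$ visits. Define $n(x)$ and $\bar R^e(x)$ likewise from the *revealed* rewards of $x$.

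**First Innovation: Pessimistic Rewards, Optimistic Dynamics.** For each environment pair, define a lower estimate and a width:
$$\underline R(x)=\Big(\bar R^e(x)-\sqrt{L/n(x)}\Big)_+,\qquad w(x)=\min\Big\{1,\Big(2\sqrt{L/n(x)}-\eta\Big)_+\Big\}.$$
If $n(x)=0$, set $\underline R(x)=0$ and $w(x)=1$. The *optimize policy* $\hat\pi$ is greedy for the unique solution of
$$Q(z)=\min\Big\{h,\ \underline R(z^e)+\bar R^m(z)+\frac{\beta}{n(z)}+\gamma\bar P_zV\Big\},\qquad V(s)=\max_aQ(s,a),$$
where $Q(z)=h$ if $n(z)=0$. All ties are broken deterministically. Bonuses of order $1/n$ were used by Kolter and Ng (2009) and Ménard et al. (2021).

**Second Innovation: Observe While It Is Informative.** A table $W$, initially equal to $h$, estimates the optimal action-values for the reward $O_tw(Z_t^e)$. Let
$$U(s)=\max_aW(s,a),\qquad D=\{s:U(s)>2u\}.$$
An *observe episode* starts in $D$ and acts greedily for $W$. It ends, before acting, as soon as $U(S_t)\le u$.

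We learn $W$ with the stage schedule of Zhang et al. (2021) and a multiplicative bonus. The visits to $z$ during observe episodes are grouped into stages of lengths $k_1=\lceil1/\lambda\rceil$ and $k_{j+1}=\lfloor(1+\lambda)k_j\rfloor$. When stage $j$ ends,
$$W(z)\leftarrow\min\Big\{W(z),\ \frac{1+\lambda}{k_j}\Big(\sum_{t\in\text{stage}}Y_t+\frac{hL}\lambda\Big)\Big\},\qquad Y_t=O_tw_t(Z_t^e)+\gamma U_t(S_{t+1}).\tag{2}$$
A subscript $t$ denotes the value held before step $t$.

**Third Innovation: Decide Before Arriving.** The *forecast* $F$ is the estimated discounted probability that $\hat\pi$ reaches $D$. It equals one on $D$ and satisfies $F(s)=\gamma\bar P_{s,\hat\pi(s)}F$ elsewhere, with $\bar P_z=0$ if $n(z)=0$.

Split time into *blocks* of $\ell$ steps. Give block $j$ an independent coin $C_j$ that equals one with probability $\alpha$. A time is *free* if no earlier observe episode is still running. At a free time $t$ in block $j$, Mon-FC does the following.

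1. If $F(S_t)\ge\alpha$, call $t$ *hot*, and toss whichever of $C_j,C_{j+1}$ have not been tossed.
2. If $S_t\in D$, call $t$ an *alarm*. Every alarm is hot.
3. If $t$ is an alarm and $C_j=1$, start an observe episode. Otherwise play $\hat\pi(S_t)$.

The choice $\alpha=\sqrt\eta$ explains the exponent $5/2$. Before a toss, the chance of an imminent observe episode is $O(\alpha^2)=O(\eta)$, which causes no mistake. After a successful toss, the chance of reaching $D$ is $\Omega(\alpha)$. Each observe episode therefore costs about $1/\alpha$ blocks of mistakes, rather than $1/\eta$.

### 3.3 Theoretical Guarantees

Below, $\widetilde O$ hides powers of $L$.

**Theorem 3.2.** *Let $\varepsilon,\delta,\rho\in(0,1]$. Run Mon-FC with $\alpha=1/2$, $\sqrt\eta$ or $1$ for the criterion $c=2$, $5/2$ or $3$, respectively. In every Mon-MDP, with probability at least $1-\delta$, the number of mistakes at $\rho$-covered states is*
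$$\widetilde O\left(\frac{|\mathcal X|h^{c}}{\rho\,\varepsilon^{c}}+\frac{|\mathcal Z|h^3}{\varepsilon^2}+\frac{|\mathcal Z|h^{c+2}}{\rho\,\varepsilon^{c-1}}+\frac{|\mathcal S||\mathcal Z|h^2}{\varepsilon}\right).\tag{3}$$
*In particular, with an on-demand monitor and $\rho=\rho_{\min}$, this bounds all mistakes.*

The proof is in Appendix B. For $\rho=\rho_{\min}$, every term of (3) is smaller than (1) under every criterion. The first term gains at least the following factors.

| Criterion | First term of (3) | Gain over (1) |
|---|---|---|
| Stationary | $\lvert\mathcal X\rvert h^2/(\rho\varepsilon^2)$ | $H\lvert\mathcal S^m\rvert\lvert\mathcal A^m\rvert\,h^3/\varepsilon$ |
| Memory | $\lvert\mathcal X\rvert h^{5/2}/(\rho\varepsilon^{5/2})$ | $H\lvert\mathcal S^m\rvert\lvert\mathcal A^m\rvert\,h^{5/2}/\sqrt\varepsilon$ |
| History | $\lvert\mathcal X\rvert h^3/(\rho\varepsilon^3)$ | $H\lvert\mathcal S^m\rvert\lvert\mathcal A^m\rvert\,h^2$ |

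The second term is the usual MDP rate, and the last two are of lower order in $1/\varepsilon$. The first term cannot be improved.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$, $|\mathcal S^e|\ge4h$, $|\mathcal A^e|\ge2$, $\rho\in(0,1]$ and $\varepsilon\le\min\{1,c_0h\}$. For $c=3$, assume also that $h\ge2\log_2(h^2/\varepsilon)$. For every agent there is a solvable Mon-MDP on which, with probability greater than $1/100$, the number of mistakes is*
$$\Omega\Big(\frac{|\mathcal X|h^c}{\rho\,\varepsilon^c}\Big)\ \text{ for }c\in\{2,5/2\},\qquad\Omega\Big(\frac{|\mathcal X|h^3}{\rho\,\varepsilon^3\log(h^2/\varepsilon)}\Big)\ \text{ for }c=3.$$
*Its monitor is on-demand, with two states, two actions and $\rho_{\min}=\rho$. The bound holds even if only $r^e$ is unknown.*

The proof is in Appendix C. For monitors of bounded size, the first term dominates (3) once $\varepsilon\le\min\{h^{-2},h/|\mathcal S|\}$, provided also $\rho\le1/h$ when $c=2$. In this regime, under the conditions of Theorem 3.3, the two theorems determine the minimax sample complexity up to logarithms.

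Mon-FC is deterministic when $\alpha=1$. Hence, under the memory criterion, the optimal exponent is $3$ for deterministic agents and $5/2$ for randomized ones.

## 4 Discussion

Several questions remain. First, we do not claim that the two lower-order terms of (3) are optimal. Second, Mon-FC takes $\rho$ as an input and gives no guarantee at states that are not $\rho$-covered. Proposition 3.1 shows that some restriction of this kind is unavoidable. Third, our lower bounds use at least $4h$ environment states, and smaller environments may be easier. Finally, our constants were chosen for the analysis, and we have not evaluated Mon-FC empirically.

## 5 Conclusion

We gave a corrected and sharper sample complexity bound for Mon-MDPs and proved that its leading term is optimal. The optimal dependence on accuracy is $\varepsilon^{-2}$, $\varepsilon^{-5/2}$ or $\varepsilon^{-3}$, according to how the agent's future observation costs are counted.

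## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bartók, Foster, Pál, Rakhlin and Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*
- Kakade (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, UCL.
- Kazemipour, Parisi, Taylor and Bowling (2025). Model-based exploration in monitored Markov decision processes. arXiv:2502.16772.
- Kearns and Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kolter and Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Krueger, Leike, Evans and Salvatier (2020). Active reinforcement learning: observing rewards at a cost. arXiv:2011.06709.
- Lattimore and Hutter (2012). PAC bounds for discounted MDPs. *ALT*.
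- Ménard, Domingues, Jonsson, Kaufmann, Leurent and Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Mohammedalamen and Bowling (2026). Generalization in monitored Markov decision processes (Mon-MDPs). *Reinforcement Learning Journal*.
- Parisi, Mohammedalamen, Kazemipour, Taylor and Bowling (2024a). Monitored Markov decision processes. *AAMAS*.
- Parisi, Kazemipour and Bowling (2024b). Beyond optimism: exploration with partially observable rewards. *NeurIPS*.
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- Strehl and Littman (2008). An analysis of model-based interval estimation for Markov decision processes. *JCSS*.
- Sukenik and Merlis (2026). Expected sample complexity in multi-armed bandits. arXiv:2610.09929.
- Zhang, Zhou and Ji (2021). Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. *ICML*.

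## A Auxiliary Propositions

**Lemma A.1 (Chernoff bounds).** *Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $a>0$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-L}$:*
$$\sum_{i\le k}\mu_i\le(1+a)\Big(\sum_{i\le k}X_i+\frac La\Big),\qquad\sum_{i\le k}X_i\le2\sum_{i\le k}\mu_i+L.$$

*Proof.* By convexity, $\exp\big(\theta\sum X_i-(e^\theta-1)\sum\mu_i\big)$ is a supermartingale. Apply Ville's inequality with $\theta=-a$ and with $\theta=1$, and use $1-e^{-a}\ge a/(1+a)$. ∎

**Lemma A.2.** *Let $(\mathcal G_t)$ be a filtration, and let $\xi_t\ge0$ be $\mathcal G_{t+1}$-measurable with $\sum_t\xi_t\le B$ surely. Fix $\theta>0$. With probability at least $1-2e^{-L}$, at most $8BL/\theta$ blocks contain a time $t$ with $\mathbb E[\sum_{k<\ell}\xi_{t+k}\mid\mathcal G_t]\ge\theta$.*

*Proof.* Take the first such time in each even block. These are stopping times with disjoint windows $[t,t+\ell)$. The window sums divided by $B$ have total at most one and conditional means at least $\theta/B$. By Lemma A.1 with $a=1$, there are at most $2(1+L)B/\theta\le4BL/\theta$ of them. Repeat for odd blocks. ∎

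**Lemma A.3.** *Let $f:\mathcal S\to[-R,R]$ and $g,b:\mathcal Z\to[0,\infty)$. Run any policy, and let $\tau$ be a bounded stopping time. Suppose that every pair $z=(s,a)$ used before $\tau$ satisfies*
$$f(s)+g(z)\le\gamma p_zf+\frac{\gamma\mathrm{Var}_z(f)}{6R}+b(z).$$
*Then, with $\phi(y)=y+y^2/(4R)$,*
$$f(S_0)+\frac12\mathbb E\sum_{k<\tau}\gamma^kg(Z_k)\le\frac32\mathbb E\sum_{k<\tau}\gamma^kb(Z_k)+\mathbb E\big[\gamma^\tau\phi(f(S_\tau))\big].$$

*Proof.* Extend $\phi$ outside $[-R,R]$ by its tangent lines. It is then convex, vanishes at zero, and has slope in $[1/2,3/2]$. Hence
$$\phi(f(s))+\tfrac12g(z)\le\phi(f(s)+g(z))\le\gamma\phi(p_zf)+\frac{\gamma\mathrm{Var}_z(f)}{4R}+\tfrac32b(z)=\gamma p_z(\phi\circ f)+\tfrac32b(z).$$
Sum along the trajectory with weights $\gamma^k$, take expectations, and use $\phi(y)\ge y$. ∎

**Lemma A.4 (Total variance).** *For every policy, $\mathbb E\sum_{k\ge0}\gamma^{k+1}\mathrm{Var}_{Z_k}(V^*)\le2h^2$.*

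*Proof.* The function $f=h-V^*\in[0,h]$ satisfies $f(s)\le1+\gamma p_zf$ for every $z=(s,a)$. Therefore
$$f(s)^2\le(\gamma p_zf)^2+2h\le\gamma p_z(f^2)-\gamma\mathrm{Var}_z(V^*)+2h.$$
Sum along the trajectory as before. ∎

## B Proof of Theorem 3.2

The proof has five parts:

1. Bounding the number and length of observe episodes.
2. Optimism of $U$.
3. Near-optimality of $\hat\pi$.
4. Accuracy of the forecast.
5. Counting the mistakes.

Each probabilistic statement below fails with probability at most $2e^{-L}$. Their number is polynomial in $|\mathcal Z|,h,1/\rho,1/\varepsilon$ and $L$. For large $C$, they all hold with probability at least $1-\delta$. Our bounds on the loss at time $t$ use only the accuracy of the estimates held at time $t$, so no expectation is conditioned on future success.

### B.1 Number of Observe Episodes

**Lemma B.1.** *On every run there are at most $K$ observe episodes, with at most $hK$ steps in total, where*
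$$K=\widetilde O\Big(\frac{|\mathcal X|h}{\rho\varepsilon^2}+\frac{|\mathcal Z|h^3}{\rho\varepsilon}\Big).$$

*Proof.* After $N\ge1$ observations of $x$, we have $w(x)\le2\sqrt{2L/N}$. Since $m\ge4L/\eta^2$, we also have $w(x)=0$ once $N\ge8L/\eta^2$. Thus $\sum_tO_tw_t(Z_t^e)=O(|\mathcal X|L/\eta)$.

Let $I$ consist of the first $T$ observe steps, and suppose they contain $k$ completed episodes. Put $\Sigma=\sum_{t\in I}U_t(S_t)$, so that $\Sigma\ge uT$. Since $k_{j+1}\ge(1+\lambda/2)k_j$, each pair completes $O(h\ln(eT))$ stages.

During stage $j+1$ of $Z_t$, the value $U_t(S_t)=W_t(Z_t)$ is at most the estimate computed in (2) from stage $j$. That estimate is used at most $(1+\lambda)k_j$ times. First stages contribute at most $|\mathcal Z|k_1h$. Therefore
$$\Sigma\le(1+\lambda)^2\gamma\sum_{t\in I}U_t(S_{t+1})+O\big(|\mathcal X|L/\eta+|\mathcal Z|h^3L\ln(eT)\big).$$

Each $U_t(s)$ is nonincreasing in $t$, so replacing $U_t(S_{t+1})$ by $U_{t+1}(S_{t+1})$ changes the sum by at most $|\mathcal S|h$. A completed episode starts above $2u$ and ends at or below $u$. An unfinished one ends at or below $h$. Telescoping within episodes gives
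$$\sum_{t\in I}U_t(S_{t+1})\le\Sigma-uk+(|\mathcal S|+1)h.$$
Since $(1+\lambda)^2\gamma\le1-1/(2h)$, we obtain
$$\frac Th+k=O\Big(\frac{|\mathcal X|L/\eta+|\mathcal Z|h^3L\ln(eT)}{u}\Big).$$
This bounds $T$ by a polynomial in the parameters and $L$. Hence $\ln(eT)=O(L)$, and the lemma follows. ∎

### B.2 Optimism of $U$

Let $W_t^*$ be the optimal action-value for the reward $q(z)w_t(z^e)$. It is nonincreasing in $t$ because $w_t$ is. We show by induction that $W_t\ge W_t^*$, which holds initially.

Apply Lemma A.1 with $a=\lambda$ to the variables $Y_t/h\in[0,1]$ within each stage. Each pair has at most $hK$ stages. The new estimate in (2) is then at least the stage average of $q(z)w_t(z^e)+\gamma p_zU_t$. By induction each of these terms is at least $W_t^*(z)$, and hence at least every later value of $W^*(z)$. This completes the induction.

If $s\notin D$ is $\rho$-covered, Definition 2.1 now gives
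$$\sum_{x\in\mathcal X_{\rm obs}}d_s^{\pi^*}(x)w(x)\le\frac1\rho\sum_xo_s^\nu(x)w(x)\le\frac{U(s)}\rho\le2h\eta.\tag{4}$$

### B.3 Near-Optimality of $\hat\pi$

We treat $V^*$ and $\Delta=V-V^*$ separately, following Azar et al. (2017). For all pairs and all powers of two $n\le m$, the Azuma–Hoeffding and Bernstein inequalities give
$$|\bar R^e-r^e|\le\sqrt{L/n},\qquad|\bar R^m-r^m|\le\sqrt{L/n},$$
$$|\bar P_z(s')-p_z(s')|\le\sqrt{\frac{2p_z(s')L}n}+\frac Ln,\qquad|(\bar P_z-p_z)V^*|\le\sqrt{\frac{2L\mathrm{Var}_z(V^*)}n}+\frac{hL}n.$$
For every $f:\mathcal S\to[-R,R]$, centering $f$ and applying Cauchy–Schwarz yields
$$|(\bar P_z-p_z)f|\le\sqrt{\frac{2|\mathcal S|L\mathrm{Var}_z(f)}n}+\frac{2R|\mathcal S|L}n\le\frac{\mathrm{Var}_z(f)}{6R}+\frac{5R|\mathcal S|L}n.\tag{5}$$
The arithmetic–geometric mean inequality also gives
$$|\bar R^m(z)-r^m(z)|+\gamma|(\bar P_z-p_z)V^*|\le\eta+\frac{\gamma\eta}h\mathrm{Var}_z(V^*)+\frac{2Lh}{\eta n}.\tag{6}$$

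Define
$$\bar w(z)=w(z^e)\mathbf 1\{z^e\in\mathcal X_{\rm obs}\},\qquad b(z)=\frac{2\beta\,\mathbf 1\{n(z)<m\}}{\max\{1,n(z)\}},\qquad v(z)=3\eta+\frac{\gamma\eta}h\mathrm{Var}_z(V^*).$$
By Lemma A.4, the expected discounted sum of $v$ is at most $5h\eta$ under any policy. We also have $0\le r(z)-r^m(z)-\underline R(z^e)\le\bar w(z)+\eta$, and $2\beta/n(z)\le b(z)+2\eta$ when $n(z)>0$. Combining these facts with (6), and with (5) for $f=\Delta$ and $R=h$, gives
$$-\bar w(z)-v(z)-\frac{\gamma\mathrm{Var}_z(\Delta)}{6h}\ \le\ Q(z)-r(z)-\gamma p_zV\ \le\ b(z)+v(z)+\frac{\gamma\mathrm{Var}_z(\Delta)}{6h}.\tag{7}$$
If $Q(z)=h$, the left inequality holds because $r+\gamma p_zV\le h$. If $n(z)=0$, the right one holds because $b(z)\ge h$.

Let $s\notin D$ be $\rho$-covered. By the left side of (7), Lemma A.3 applies along $\pi^*$ with $f=-\Delta$, $g=0$ and error term $\bar w+v$. Letting $\tau\to\infty$ and using (4), we get
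$$-\Delta(s)\le\tfrac32(2h\eta+5h\eta).$$

By the right side of (7), Lemma A.3 also applies along $\hat\pi$ with $f=\Delta$, $g(s',a)=V^*(s')-Q^*(s',a)$ and error term $b+v$. Here $\phi\le5h/4$. The loss of any policy is its expected discounted sum of $g$, and the part from $\tau$ onward is at most $h\,\mathbb E\gamma^\tau$. Consequently, any policy that starts at $s$ and follows $\hat\pi$ before $\tau$ has
$$\text{loss}\le36h\eta+3\,\mathbb E\sum_{k<\tau}b(Z_k)+4h\,\mathbb E\gamma^\tau.\tag{8}$$

Say that a step *updates* if it changes some $n(z)$ or $n(x)$. Let
$$\xi_t=b_t(Z_t)+h\mathbf 1\{\text{step }t\text{ updates}\}.$$
Summing over the doublings shows that, on every run,
$$\sum_t\xi_t\le B:=4|\mathcal Z|\beta(1+\log_2m).$$

Fix a free time $t$. The *quiet run* is the continuation in which no observe episode starts, and $\mathbb E_t^\circ$ denotes its expectation. Put
$$e_t=\mathbb E_t^\circ\sum_{k<\ell}\xi_{t+k}.$$
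Let $\sigma$ be the number of steps from $t$ through the next update, capped at $\ell$. During these steps $\hat\pi$ and $b$ do not change. Since $\gamma^\ell\le\eta$, every $\tau\le\sigma$ satisfies
$$\sum_{k<\tau}b_t(Z_{t+k})+h\gamma^\tau\mathbf 1\{\tau=\sigma\}\le\sum_{k<\tau}\xi_{t+k}+h\eta.\tag{9}$$

Suppose that $S_t\notin D$ is $\rho$-covered. Taking $\tau=\sigma$ in (8) and (9) gives
$$\text{loss of }\hat\pi_t\le40h\eta+4e_t.\tag{10}$$
Let $\kappa$ be the delay until the next observe episode starts. Taking $\tau=\min\{\sigma,\kappa\}$ gives
$$\text{loss of the actual future}\le40h\eta+4\,\mathbb E\sum_{k<\tau}\xi_{t+k}+4h\,\mathbb E[\gamma^\kappa;\kappa<\sigma].\tag{11}$$
These expectations are conditional on the history and the coins tossed so far. The first is at most $e_t$, because the actual and quiet runs agree before $\kappa$.

### B.4 Accuracy of the Forecast

The set $D$ does not change during the quiet run. Let $\chi$ be the delay until that run is first in $D$, and let $\psi_t=\mathbb E_t^\circ[\gamma^\chi;\chi<\sigma]$.

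**Lemma B.2.** *Let $\alpha=\sqrt\eta$, and let $t$ be free with $e_t\le h\eta$. If $t$ is hot, then $\psi_t\ge\alpha/3$. Otherwise $\psi_t\le2\alpha$.*

*Proof.* For $s\notin D$ and $z=(s,\hat\pi(s))$, inequality (5) gives
$$|F(s)-\gamma p_zF|\le\frac{\gamma\mathrm{Var}_z(F)}6+\frac{b(z)}{2h}+\frac\eta h.$$
This also holds when $n(z)=0$, since then $b(z)\ge2h$.

Apply Lemma A.3 to $F$ and to $-F$, with $R=1$ and $\tau=\min\{\chi,\sigma\}$. We have $\phi\le5/4$ on $[0,1]$, $\phi\le0$ on $[-1,0]$, and $\phi(-1)=-3/4$. Using (9) and $e_t\le h\eta$, we obtain
$$F(S_t)\le\tfrac54\psi_t+4\eta,\qquad\psi_t\le\tfrac43F(S_t)+3\eta.$$
Both claims follow from $\eta=\alpha^2\le\alpha/10$. ∎

### B.5 Sample Complexity

We count all observe steps as mistakes, which costs at most $hK$. It remains to count mistakes at covered states where the agent plays $\hat\pi$.

Regard the coins as drawn in advance. Let $\mathcal G_t$ be generated by the history up to $S_t$ and by the coins of blocks that had an alarm before $t$. A coin affects actions only at alarms in its block. So, given $\mathcal G_t$, the other coins are still independent with bias $\alpha$.

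**History criterion, $\alpha=1$.** Every alarm starts an observe episode, so the remaining times have $S_t\notin D$. Let $\xi'_t=\xi_t+h\mathbf 1\{\text{an observe episode starts at }t\}$, whose total is at most $B+hK$. Since $\varepsilon=100h\eta$, inequality (11) shows that a mistake requires $\mathbb E[\sum_{k<\ell}\xi'_{t+k}\mid\mathcal G_t]\ge15h\eta$. By Lemma A.2, the number of mistakes is
$$\widetilde O(hK/\eta+B/\eta).\tag{12}$$

**Exceptional blocks, $\alpha\le1/2$.** At the first alarm of a block, an observe episode starts with probability $\alpha$ given $\mathcal G_t$. By Lemmas A.1 and B.1, at most $K_1=\lceil2(K+L)/\alpha\rceil$ blocks contain an alarm.

Call a free time *fresh* if its block has had no earlier alarm. At a fresh time in block $j$, the event $C_j=C_{j+1}=0$ has probability at least $1/4$ given $\mathcal G_t$. Given this event, the next $\ell$ steps follow the quiet run. Hence
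$$\mathbb E\Big[\sum_{k<\ell}\xi_{t+k}\,\Big|\,\mathcal G_t\Big]\ge e_t/4.$$

Call a block *exceptional* if it contains an alarm or a fresh time with $e_t>h\eta$. By Lemma A.2, there are at most
$$K_2=K_1+\frac{32BL}{h\eta}$$
exceptional blocks. Every free time outside them is fresh, has $S_t\notin D$, and has $e_t\le h\eta$.

**Stationary criterion, $\alpha=1/2$.** Outside exceptional blocks, (10) bounds the loss by $44h\eta<\varepsilon$. The number of mistakes is therefore at most
$$hK+\ell K_2=\widetilde O(hK+B/\eta).\tag{13}$$

**Memory criterion, $\alpha=\sqrt\eta$.** We first count the tosses. Let $t$ be fresh and hot, with $e_t\le h\eta$. By Lemma B.2, with probability at least $\alpha/12$ given $\mathcal G_t$, the window $[t,t+\ell)$ contains the first alarm of some block.

Apply Lemma A.2 to the indicators of the first $K_1+1$ times that are the first alarm of their block. On the event that there are at most $K_1$ alarm blocks, the next such alarm would always be counted. It follows that at most $K_2+96(K_1+1)L/\alpha$ blocks contain a hot time.

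Each of these blocks causes at most two tosses. By the second bound of Lemma A.1, applied in the order of tossing, only $\widetilde O(K_2)$ tossed coins equal one. Discard the exceptional blocks. For each tossed coin with $C_j=1$, also discard blocks $j-1$ and $j$. In total we discard $\widetilde O(K_2)$ blocks.

Let $t$ be a free time at a covered state in a remaining block $j$. Whichever of $C_j,C_{j+1}$ have been tossed equal zero. There are two cases.

- If $t$ is hot, both coins have been tossed. Then $\kappa\ge\ell$, and the last term of (11) vanishes.
- If $t$ is not hot, the event $\kappa<\sigma$ requires that $\chi\le\kappa<\sigma$ and that an untossed coin among $C_j,C_{j+1}$ equals one. The trajectory up to $\chi$ is independent of these coins. By Lemma B.2, $\mathbb E[\gamma^\kappa;\kappa<\sigma]\le2\alpha\psi_t\le4\eta$.

In both cases, (11) bounds the loss by $60h\eta<\varepsilon$. The number of mistakes is therefore
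$$hK+\widetilde O(\ell K_2)=\widetilde O(hK/\sqrt\eta+B/\eta).\tag{14}$$

The bounds (12)–(14) all have the form $\widetilde O(hK\eta^{2-c}+B/\eta)$. Substituting $K$, $B$ and $\eta$ gives (3). ∎

## C The Leading Term Is Unimprovable

We prove Theorem 3.3. We construct a family of instances, show that observations are paid for by mistakes, and then show that many observations are needed. The corridor below plays the role of the delaying state of Lattimore and Hutter (2012). The last step is the change-of-measure argument of Auer et al. (2002). Symbols introduced here are local to this appendix.

### C.1 The Instances

Let
$$n=\lfloor h\rfloor,\qquad\Delta=3200\varepsilon/n,\qquad\vartheta=512\varepsilon/n.$$
Since $\gamma\ge1/2$, we have $\gamma^n\ge1/4$. For small $c_0$, both $\Delta$ and $\vartheta$ are at most $1/4$.

**Environment.** Transitions ignore actions and proceed in *cycles*. A cycle starts with a *corridor* of at most $n$ states, in which some transitions are random *gates*. After passing all gates, the agent enters a uniformly random *lane* of $2n$ states. After the lane, or immediately after failing a gate, it traverses a *tail* of $n$ states. Then the next cycle starts.

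There are $\lfloor|\mathcal S^e|/(2n)\rfloor-1$ lanes. The last $n$ states of each lane are *test states*, and their total number is $G\ge|\mathcal S^e|/6$. Each test state $s$ has a parameter $\theta_s\in\{0\}\cup\mathcal A^e$, where $0\notin\mathcal A^e$. Action $a$ at $s$ pays $1/2$ with probability $1/2+\Delta\mathbf 1\{a=\theta_s\}$, and zero otherwise. All other environment rewards are zero.

**Monitor.** ASK reveals the reward with probability $\rho$ in either monitor state, and NO-OP reveals nothing. The monitor pays $1/2$ when OFF and zero when ON. It starts each cycle OFF. Using ASK in a lane switches it ON until the cycle ends.

**Corridor.** This part depends on the criterion.

- For $c=2$, it has $n$ states and no gate.
- For $c=5/2$, it has $n$ states followed by one gate, passed with probability $\sqrt\vartheta$.
- For $c=3$, let $J=\lceil\log_2(n/\vartheta)\rceil$, which satisfies $J\le\log_2(h^2/\varepsilon)\le n$. The corridor has $J$ segments of $\lfloor n/J\rfloor$ states. Each is followed by a gate passed with probability $1/2$. In the corridor, every joint action except one fixed default, which uses NO-OP, also switches the monitor ON.

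An optimal policy never switches the monitor ON and plays $\theta_s$ whenever $\theta_s\ne0$. It maximizes both reward components separately, so the losses in the two components are nonnegative and add.

### C.2 Observations Cost Mistakes

Fix an instance and a cycle, and condition on the past before that cycle. Let $E$ be the event that a lane is entered, and $\Lambda$ the event that the monitor is switched ON. Let $M'$ be the number of mistakes in the corridor.

**Lemma C.1.** *We have*
$$\mathbb P(\Lambda\cap E)\le\zeta\big(\mathbb P(E)+\mathbb E[M']/n\big),$$
*where $\zeta=1$, $\sqrt\vartheta$ or $\min\{1,8J\vartheta\}$ for $c=2$, $5/2$ or $3$, respectively.*

*Proof.* The inequality is trivial for $\zeta=1$, so consider $c>2$. On $\Lambda$, the agent loses $1/2$ at each of the $n$ tail steps, all within $4n$ steps of the start. At a corridor step with the monitor OFF, the loss is therefore at least $n/512$ times the conditional probability of $\Lambda$. Such a step is a mistake whenever this probability exceeds $\vartheta$.

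*Case $c=5/2$.* Stop at the first corridor step that is not a mistake. At that step, $\Lambda$ has conditional probability at most $\vartheta$. If there is no such step, then $M'=n$, and $\Lambda$ still requires passing the gate. Thus
$$\mathbb P(\Lambda)\le\vartheta+\sqrt\vartheta\,\mathbb P(M'=n)\le\sqrt\vartheta\big(\mathbb P(E)+\mathbb E[M']/n\big).$$

*Case $c=3$.* Call the lane segment $J+1$. Let $y_j$ be the probability of $\Lambda$ given that segment $j$ is entered with the monitor OFF. Let $j^*$ be the first index with $y_{j^*}>2\vartheta$, or $J+2$ if there is none. The conditioning events up to this index have positive probability because $2\vartheta<1$.

Within the cycle, only one observed history leads to each corridor state with the monitor OFF. At any such step of segment $j-1$, the conditional probability of $\Lambda$ is therefore
$$a+(1-a)y_j/2\ \ge\ y_j/2,\tag{15}$$
where $a$ is the probability of switching in the rest of that segment.

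If $j^*=1$, the first step is a mistake. Then $\mathbb P(E)=2^{-J}\le\vartheta/n\le\vartheta\,\mathbb E[M']/n$, which suffices.

Suppose that $j^*>1$. For each $j<j^*$, the probability that the switch happens in segment $j$ and $E$ occurs is at most
$$2^{-(j-1)}\cdot2\vartheta\cdot2^{-(J+1-j)}=2\vartheta\,\mathbb P(E).$$
If $j^*\le J+1$, let $E'$ be the event of entering segment $j^*$ with the monitor OFF. By (15), $y_{j^*}\le2y_{j^*-1}\le4\vartheta$. Also by (15), on $E'$ every step of segment $j^*-1$ is a mistake, so $M'\ge n/(2J)$. Hence
$$\mathbb P(\Lambda\cap E')\le4\vartheta\,\mathbb P(E')\le8J\vartheta\,\mathbb E[M']/n.$$
Adding the contributions, and using $2(J+1)\le8J$, proves the lemma. ∎

### C.3 Many Observations Are Needed

Suppose that on every instance the agent makes at most $M$ mistakes with probability at least $0.99$. Assume first that $M\ge n$, and let $N=\lceil100M/n\rceil$. Draw the $\theta_s$ independently, each equal to zero with probability $1/2$ and otherwise uniform on $\mathcal A^e$.

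**The agent asks rarely.** Sum Lemma C.1 over the cycles that begin with fewer than $N$ lanes entered and at most $M$ mistakes made. This condition is determined before each cycle. These cycles contain at most $N$ lane entries and at most $M+n$ corridor mistakes. So the expected number of them in which $\Lambda\cap E$ occurs is at most $103\zeta M/n$.

Only such cycles use ASK at test states, and each does so at most $n$ times. By Markov's inequality, with probability at least $0.98$, the first $N$ lane visits use ASK at test states at most $B=10300\,\zeta M$ times.

**The agent identifies good actions.** Consider the $Nn$ steps in the first halves of the first $N$ lane visits. Their average mistake probability is at most $0.01+M/(Nn)\le0.02$. Fix a visit $i$ and a position in its first half whose mistake probability is at most $0.02$.

Let $s$ be a uniformly random test state of that lane. It is uniform over all $G$ test states, and independent of $\theta$ and of the history before visit $i$. Let $\hat a$ be the environment action taken at $s$ during this visit. For $c=2$, obtain $\hat a$ instead by simulating the stationary policy named at the fixed step. This simulation does not involve $\theta$.

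Seen from the fixed step, each wrong action at a test state with non-zero parameter loses at least $\gamma^{2n}\Delta/2\ge\Delta/32$. If the step is not a mistake, the expected number of such actions is at most $32\varepsilon/\Delta=n/100$. Therefore
$$\mathbb P(\theta_s\ne0,\ \hat a\ne\theta_s)\le0.03.$$

Now *censor* the experiment, so that at test states only the first $\lfloor B\rfloor$ uses of ASK can reveal anything. The original and censored runs agree through visit $N$ with probability at least $0.98$. In the censored experiment, we thus have
$$\mathbb P(\hat a=\theta_s\mid\theta_s\ne0)\ge0.9.\tag{16}$$

**Change of measure.** Condition on the selected state $s$ and on all other parameters. Let $\mathbb P_a$ be the law of the censored experiment, up to the choice of $\hat a$, when $\theta_s=a$. Let $T_{s,a}$ count the uncensored uses of ASK at $(s,a)$ before visit $i$, and let $T_s=\sum_aT_{s,a}$.

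The relative entropy between Bernoulli laws with means $1/2$ and $1/2+\Delta$ is at most $3\Delta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\rho\Delta^2\,\mathbb E_0T_{s,a}$. By the Pinsker and Jensen inequalities,
$$\frac1{|\mathcal A^e|}\sum_{a\in\mathcal A^e}\mathbb P_a(\hat a=a)\le\frac1{|\mathcal A^e|}+\sqrt{\frac{3\rho\Delta^2\,\mathbb E_0T_s}{2|\mathcal A^e|}}.$$

Selecting $s$ does not affect counts before visit $i$. For each fixed test state, $\mathbb E[T_s\mid\theta_s=0]\le2\,\mathbb E T_s$, and censoring ensures that $\sum_sT_s\le B$. Averaging over $s$ and the other parameters, and using (16), gives
$$0.9\le\frac12+\sqrt{\frac{3\rho\Delta^2B}{|\mathcal A^e|G}}.$$
Since $|\mathcal A^e|G\ge|\mathcal X|/6$, we conclude that
$$M=\Omega\Big(\frac{|\mathcal X|h^2}{\rho\,\zeta\,\varepsilon^2}\Big).$$

For small $c_0$ this lower bound exceeds $n$, because $|\mathcal X|\ge n$ and $\rho\zeta\le1$. A guarantee with $M<n$ would imply one with $M=n$, so that case is impossible. Substituting the three values of $\zeta$ proves Theorem 3.3. ∎
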